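# Vanishing regularization limits of Riemannian distances between RKHS covariance operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the affine-invariant Riemannian and Log-Hilbert-Schmidt distances between reproducing kernel Hilbert space (RKHS) covariance operators measure as the regularization parameter $\gamma$ tends to zero. We treat a class of kernels containing the Gaussian kernel, and compactly supported probability measures on $\mathbb R^d$ under mild regularity conditions. After a common normalization both distances converge, and their limits depend only on the supports. The affine-invariant distance converges to the Mabuchi distance of Kähler geometry between the extremal functions of the supports, which distinguishes any two supports. The Log-Hilbert-Schmidt distance converges to an $L^2$ distance between directional Chebyshev constants, which does not distinguish a set from its translates. For a common support we find the leading term of the affine-invariant distance and, on an interval, that of the Log-Hilbert-Schmidt distance. For the Gaussian kernel, the two limits for general supports are consistently estimated from $m$ samples once $m\gg(\log\gamma^{-1}/\log\log\gamma^{-1})^d$.

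## 1. Introduction

The affine-invariant Riemannian distance [1] and the Log-Hilbert-Schmidt distance [2] compare covariance operators $A,B$ through $A+\gamma I$ and $B+\gamma I$. One of their principal uses is to compare two probability measures through the covariance operators they induce on an RKHS, typically that of the Gaussian kernel. The parameter $\gamma$ is needed because the logarithm of a compact operator is unbounded, and in computations it is taken very small. We ask which features of the measures the distances detect as $\gamma\to0$, and how many samples are then required.

Minh [3] proved that, for fixed $\gamma$, both distances can be estimated from $m$ samples with error of order $1/(\gamma\sqrt m)$. This bound is uninformative at values such as $\gamma=10^{-9}$, used in the experiments of that paper. For equivalent Gaussian measures, the affine-invariant distance tends to a multiple of the Fisher-Rao distance as $\gamma\to0$ [4, Theorem 6]. That result does not apply here, since distinct non-atomic measures induce mutually singular Gaussian measures on the RKHS [5]. To our knowledge, neither the order of growth nor a renormalized limit was known for either distance.

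**Contributions of this work.**

1. The normalized affine-invariant distance converges to the Mabuchi distance between the extremal functions of the two supports (Theorem 1). The densities and the kernel bandwidth disappear in the limit.
2. The normalized Log-Hilbert-Schmidt distance has a different, explicit limit (Theorem 3). This rests on a description of approximate eigenvectors of the covariance operator in every dimension (Theorem 5). It follows that the ratio of the two distances can tend to zero.
3. For a common support, the affine-invariant distance measures the *mean square* of the log-density ratio under the equilibrium measure. For the Gaussian kernel on an interval, the Log-Hilbert-Schmidt distance measures only its *mean* (Theorem 6).
4. The limits in 1 and 2 are consistently estimated by the usual empirical distances with a sample size *polylogarithmic* in $1/\gamma$ (Theorem 7).

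**Related work.** Eigenvalue asymptotics for very smooth kernels on an interval go back to Widom [6]. The reduction of such kernels to polynomials is familiar from the flat limit [7]. The convergence of distances between Hermitian forms to the Mabuchi distance is due to Chen and Sun [8] and Berndtsson [9], see also [10]. Our part in Theorem 1 is the reduction of the regularized operators to their theorem. The work closest in spirit to Theorem 5 is that of Finski [11], who relates exponentially small eigenvalues of Toeplitz operators on projective manifolds to Mabuchi geodesics. In our problem all polynomial degrees interact, with superexponentially decaying weights. The function governing the limit is a variant of the directional Chebyshev constants of Zaharjuta [12] and Witt Nyström [13]. The proofs of Theorems 3 and 5 are direct and use the classical devices of coherent states and peak polynomials.

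## 2. Distances between RKHS covariance operators

Let $\mathcal P_n$ be the space of complex polynomials on $\mathbb C^d$ of degree at most $n$. For an entire function $f$, let $f_j$ be its homogeneous component of degree $j$, and let $\|f\|_E=\sup_E|f|$. We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb C^d$, and $d\zeta$ for the uniform probability measure on $\mathbb S$. Inner products are linear in the first argument. The *extremal function* of a compact set $E\subset\mathbb R^d$ is
$$V_E(z)=\sup\Big\{\tfrac1n\log|p(z)|:\ n\ge1,\ p\in\mathcal P_n,\ \|p\|_E\le1\Big\},\qquad z\in\mathbb C^d .$$
The set $E$ is called *regular* if $V_E$ is finite and continuous. We use the following assumptions on the kernel $K$ and on a probability measure $\rho$ with support $E$.

1. **A1** $K(x,y)=w(x)w(y)\sum_{j\ge0}c_j\langle x,y\rangle^j$ on $\mathbb R^d$, where $w>0$ is continuous, $c_j>0$, $c_{j+1}/c_j\to0$ and $\log(1/c_j)=O(j\log j)$.
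2. **A2** $E$ is compact and regular.
3. **A3** (Bernstein-Markov property) For each $\epsilon>0$ there is $C$ such that $\|p\|_E\le Ce^{\epsilon n}\|p\|_{L^2(\rho)}$ for all $n$ and all $p\in\mathcal P_n$.

The Gaussian kernel $\exp(-|x-y|^2/\sigma^2)$ satisfies A1 with $w(x)=e^{-|x|^2/\sigma^2}$ and $c_j=(2/\sigma^2)^j/j!$.

**Standard example.** A2 and A3 hold if $E$ is a finite union of convex bodies or the closure of a bounded Lipschitz domain, and $\rho$ has a density that is positive almost everywhere on $E$. This is checked in Section 5.5.

On the RKHS $\mathcal H_K$, the uncentered and centered covariance operators are
$$L_\rho=\int K_x\otimes K_x\,d\rho(x),\qquad C_\rho=L_\rho-\bar K_\rho\otimes\bar K_\rho,\qquad\text{where }\bar K_\rho=\int K_x\,d\rho(x).$$
For positive trace class operators $A,B$ and $\gamma>0$, the two distances are
$$D^\gamma_{\rm aiHS}(A,B)=\big\|\log\big[(A+\gamma I)^{-1/2}(B+\gamma I)(A+\gamma I)^{-1/2}\big]\big\|_{\rm HS},$$
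$$D^\gamma_{\rm logHS}(A,B)=\|\log(A+\gamma I)-\log(B+\gamma I)\|_{\rm HS}.$$
Both are metrics [1, 2]. We define the *effective degree* and the *normalizing constant* by
$$k=k_\gamma=\max\{j:c_j\ge\gamma\},\qquad a_\gamma=\frac{2\,k^{1+d/2}}{\sqrt{d!}} .$$
Thus $c_{k+1}<\gamma\le c_k$ and $\log(1/\gamma)=O(k\log k)$. For the Gaussian kernel with any fixed bandwidth, $k_\gamma\sim\log(1/\gamma)/\log\log(1/\gamma)$.

### 2.1 Background: Mabuchi distance and equilibrium measure

Let $\mathscr H$ be the set of functions $\phi:\mathbb C^d\to\mathbb R$ such that $\phi-\frac12\log(1+|z|^2)$ extends smoothly to $\mathbb{CP}^d$ and $dd^c\phi$ extends to a Kähler form. Let $\mu_\phi$ be the Monge-Ampère measure $(dd^c\phi)^d$, normalized to have mass one. The *Mabuchi distance* is
$$d_{\rm M}(\phi_0,\phi_1)=\inf\int_0^1\|\partial_t\phi_t\|_{L^2(\mu_{\phi_t})}\,dt,$$
the infimum being over smooth paths in $\mathscr H$ joining $\phi_0$ to $\phi_1$. Straight segments give $d_{\rm M}(\phi_0,\phi_1)\le\sup|\phi_0-\phi_1|$. Hence $d_{\rm M}$ extends to the uniform closure of $\mathscr H$, and by [15] it is a metric there.

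For regular $E$, the function $V_E$ lies in this closure. Indeed, it is a decreasing limit of functions $\phi_l\in\mathscr H$ [16], and by Dini's theorem $\phi_l\le\epsilon$ on $E$ for large $l$. Since $V_E$ dominates every plurisubharmonic function of logarithmic growth that is nonpositive on $E$ [14, Chapter 5], we get $V_E\le\phi_l\le V_E+\epsilon$ everywhere.

For positive definite Hermitian forms $Q_1,Q_2$ on $\mathcal P_n$ with relative eigenvalues $\lambda_l$, let $\Delta_n(Q_1,Q_2)=(\sum_l\log^2\lambda_l)^{1/2}$. This is the finite-dimensional affine-invariant distance.

**Theorem A** ([8, 9]). *For $\phi\in\mathscr H$ and $p\in\mathcal P_n$, let $\mathrm{Hilb}_n(\phi)(p)=\int|p|^2e^{-2n\phi}d\mu_\phi$. Then for all $\phi_1,\phi_2\in\mathscr H$,*
$$\lim_{n\to\infty}\frac{\Delta_n(\mathrm{Hilb}_n(\phi_1),\mathrm{Hilb}_n(\phi_2))}{2n\sqrt{\dim\mathcal P_n}}=d_{\rm M}(\phi_1,\phi_2).$$

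The *equilibrium measure* $\mu_E$ is the normalized Monge-Ampère measure of $V_E$. It is carried by $E$, and for an interval it is the arcsine law.

**Theorem B** ([17]). *Let $\nu$ be a finite measure with support $E$ satisfying A2 and A3. Let $P_n$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal P_n$, and let $M_f$ be multiplication by $f\in C(E)$. Then $\mathrm{tr}(P_nM_fP_n)/\dim\mathcal P_n\to\int f\,d\mu_E$.*

## 3. Limits of the distances

In this section $K$ satisfies A1, and $\rho_1,\rho_2$ satisfy A2 and A3 with supports $E_1,E_2$.

### 3.1 Measures with general supports

**Theorem 1 (Limit of the affine-invariant Riemannian distance).**
$$\lim_{\gamma\to0}\frac{D^\gamma_{\rm aiHS}(L_{\rho_1},L_{\rho_2})}{a_\gamma}=d_{\rm M}(V_{E_1},V_{E_2}).$$
*The same holds with $C_{\rho_i}$ in place of $L_{\rho_i}$. The limit is zero if and only if $E_1=E_2$.*

By Darvas's two-sided estimate [15], the square of the limit is comparable to $\int V_{E_1}^2d\mu_{E_2}+\int V_{E_2}^2d\mu_{E_1}$, with constants depending only on $d$. It thus records how far each support extends outside the other.

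For the second distance, define the *Chebyshev function* of $E$ by
$$u_E(\zeta)=\inf\Big\{\tfrac1s\log\|p\|_E:\ s\ge1,\ p\in\mathcal P_s,\ |p_s(\zeta)|=\|p_s\|_{\mathbb B}=1\Big\},\qquad\zeta\in\mathbb S. \tag{1}$$
It measures how small a polynomial can be on $E$ if its leading form peaks in the direction $\zeta$.

**Proposition 2.** *Let $E$ be regular.*

*(i) $u_E$ is finite and continuous, and $u_{E+v}=u_E$ for all $v\in\mathbb R^d$.*

*(ii) If $E$ is a product of subsets of $\mathbb R$ with logarithmic capacities $\kappa_1,\dots,\kappa_d$, then $u_E(\zeta)=\sum_l|\zeta_l|^2\log(\kappa_l/|\zeta_l|)$. In particular $u_E=\log\mathrm{cap}(E)$ when $d=1$.*

**Theorem 3 (Limit of the Log-Hilbert-Schmidt distance).**
$$\lim_{\gamma\to0}\frac{D^\gamma_{\rm logHS}(L_{\rho_1},L_{\rho_2})}{a_\gamma}=\sqrt{\frac d{d+2}}\;\|u_{E_1}-u_{E_2}\|_{L^2(\mathbb S)} .$$
*The same holds with $C_{\rho_i}$ in place of $L_{\rho_i}$.*

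For $d=1$ the limit is $3^{-1/2}|\log(\mathrm{cap}(E_1)/\mathrm{cap}(E_2))|$, so only one number is retained from each measure. Theorems 1 and 3 and Proposition 2 give the following.

**Corollary 4.** *Suppose that $E_1\ne E_2$, and that either $E_2$ is a translate of $E_1$, or $d=1$ and the two capacities agree. Then $D^\gamma_{\rm logHS}(L_{\rho_1},L_{\rho_2})/D^\gamma_{\rm aiHS}(L_{\rho_1},L_{\rho_2})\to0$ as $\gamma\to0$.*

Theorem 3 comes from a statement about a single operator. In the complexification of $\mathcal H_K$, consider the unit vectors $e_{j,\zeta}(x)=\sqrt{c_j}\,w(x)\langle x,\zeta\rangle^j$, $\zeta\in\mathbb S$. They do not depend on $\rho$, yet on a logarithmic scale they are approximate eigenvectors of every $L_\rho$.

**Theorem 5 (Approximate eigenvectors).** *Assume A1-A3 and let $\zeta\in\mathbb S$. As $j\to\infty$, the spectral measure of $\frac1{2j}\log(L_\rho/c_j)$ at $e_{j,\zeta}$ converges weakly to the point mass at $u_E(\zeta)$.*

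### 3.2 Measures with a common support

When $E_1=E_2$ both limits vanish, and the densities appear at a lower order.

**Theorem 6 (Common support).** *Suppose that $E_1=E_2=E$ and $d\rho_2=e^g\,d\rho_1$ with $g\in C(E)$.*

*(i) In every dimension,*
$$\lim_{\gamma\to0}\frac{d!}{k_\gamma^d}\,D^\gamma_{\rm aiHS}(L_{\rho_1},L_{\rho_2})^2=\int g^2\,d\mu_E .$$

*(ii) If $d=1$, $K$ is the Gaussian kernel, $E$ is an interval and $\rho_1$ has a continuous positive density on $E$, then*
$$\lim_{\gamma\to0}\frac1{k_\gamma}\,D^\gamma_{\rm logHS}(L_{\rho_1},L_{\rho_2})^2=\Big(\int g\,d\mu_E\Big)^2 .$$

For example, for an asymmetric density on an interval and its mirror image, the limit in (i) is positive and the limit in (ii) is zero. We do not determine the analogue of (ii) for other supports.

## 4. Estimation of the limits from finite samples

For estimation we use the following strengthening of A3. It also holds in the standard example.

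4. **A4** For each $\epsilon>0$ there are $C,\delta>0$ such that $\|p\|_E\le Ce^{\epsilon n}\sup_F|p|$ for all $n$, all $p\in\mathcal P_n$ and all Borel sets $F$ with $\rho(F)\ge1-\delta$.

Let $\hat\rho_i$ be the empirical measure of $m$ independent samples from $\rho_i$. The distances between $C_{\hat\rho_1}$ and $C_{\hat\rho_2}$ are the estimators of [3, Section 5], and are computed from $m\times m$ Gram matrices.

**Theorem 7 (Estimation with vanishing regularization).** *Assume A1-A4 for both measures. Let $\gamma=\gamma_m\to0$ satisfy $k_\gamma^d/m\to0$. Then almost surely, as $m\to\infty$,*
$$\frac{D^\gamma_{\rm aiHS}(C_{\hat\rho_1},C_{\hat\rho_2})}{a_\gamma}\to d_{\rm M}(V_{E_1},V_{E_2}),\qquad
\frac{D^\gamma_{\rm logHS}(C_{\hat\rho_1},C_{\hat\rho_2})}{a_\gamma}\to\sqrt{\frac d{d+2}}\,\|u_{E_1}-u_{E_2}\|_{L^2(\mathbb S)} .$$
*The same holds for $L_{\hat\rho_i}$. Whenever a limit is positive, the ratio of the empirical distance to the population distance tends to one.*

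For the Gaussian kernel the condition holds whenever $\log(1/\gamma_m)=o(m^{1/d}\log m)$. It is necessary for these estimators up to a factor $\log^2k_\gamma$. Indeed, the empirical operators have rank at most $m$, so both distances are $O(\sqrt m\,k\log k)$, and this is $o(a_\gamma)$ when $m=o(k^d/\log^2k)$.

All the results above are asymptotic in $k_\gamma$, which grows slowly as $\gamma\to0$. No rate of convergence is claimed.

## 5. Proofs of main results

### 5.1 Preliminary results

Let $N_j=\binom{j+d-1}{d-1}$ be the dimension of the space of homogeneous polynomials of degree $j$. Let $\mathcal F$ be the Hilbert space of entire functions with norm
$$\|f\|^2=\sum_{j\ge0}\frac{N_j}{c_j}\int_{\mathbb S}|f_j|^2\,d\zeta .$$
This norm is invariant under unitary changes of variable. Since $N_j\int_{\mathbb S}|\zeta^\alpha|^2d\zeta=\alpha!/j!$ for $|\alpha|=j$, the reproducing kernel of $\mathcal F$ is $\sum_jc_j\langle z,y\rangle^j$. Hence $f\mapsto wf|_{\mathbb R^d}$ identifies $\mathcal F$ with the complexification of $\mathcal H_K$. Under this identification $e_{j,\zeta}=\sqrt{c_j}\langle\cdot,\zeta\rangle^j$ and
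$$\langle L_\rho f,f\rangle=\|f\|_\rho^2:=\int|f|^2w^2\,d\rho\le\|w\|_E^2\|f\|_E^2 .$$
The reproducing property and Cauchy's estimate give
$$\langle f,e_{j,\zeta}\rangle=\frac{f_j(\zeta)}{\sqrt{c_j}},\qquad\|f_j\|_{\mathbb B}\le\sqrt{c_j}\,\|f_j\|\le\sqrt{N_j}\,\|f_j\|_{\mathbb B},\qquad\|f_j\|_{\mathbb B}\le\|f\|_{\mathbb B}. \tag{2}$$
By the first identity, the vectors $e_{j,\zeta}$ resolve the identity operator. For every Hilbert-Schmidt operator $X$ we therefore have
$$\|X\|_{\rm HS}^2=\sum_{j\ge0}N_j\int_{\mathbb S}\|Xe_{j,\zeta}\|^2\,d\zeta. \tag{3}$$
Fix $R\ge1$ such that all supports lie in $R\mathbb B$. By the definition of $V_E$, for $p\in\mathcal P_n$,
$$|p(z)|\le\|p\|_E\,e^{nV_E(z)},\qquad\text{hence}\qquad\|p\|_{R\mathbb B}\le e^{O(n)}\|p\|_E . \tag{4}$$

**Admissible sequences.** To treat population and empirical measures together, we let $\gamma\to0$ along a sequence and allow $\rho$ to vary along it, suppressing the index. The sequence is *admissible for the regular set $E$* if each $\rho$ is a probability measure carried by $E$ and
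$$\|p\|_E\le e^{o(k)}\|p\|_\rho\qquad\text{uniformly in }p\in\mathcal P_{3k}. \tag{5}$$
A fixed measure satisfying A2 and A3 is admissible. We prove Theorems 1 and 3 for all admissible sequences. A quantity is called *negligible* if it is $O(e^{-Mk})$ for every $M$.

**Lemma 8.** *Fix $\delta>0$ and $A\ge1$. There is a negligible $\beta$ such that for all $j\le2k$:*

*(i) $\sum_{l\ge j+\delta k}A^l\sqrt{c_l}\le\beta\sqrt{c_j}$.*

*(ii) If $f\in\mathcal F$ has no component of degree below $j+\delta k$, then $\|f\|_E\le\beta\sqrt{c_j}\,\|f\|$.*

*(iii) If $\deg p\le j-\delta k$, then $\sqrt{c_j}\,\|p\|\le\beta\|p\|_E$.*

*Proof.* By A1, for every $\eta>0$ there is $C_\eta$ with $c_l\le C_\eta\eta^{l-j}c_j$ for all $l\ge j$. The sum in (i) is at most $\sqrt{C_\eta c_j}\,A^{2k}\sum_{r\ge\delta k}(A\sqrt\eta)^r$, and $\eta$ is arbitrary. Part (ii) follows, since $\|f_l\|_E\le R^l\sqrt{c_l}\|f\|$ by (2). For (iii), (2) and (4) give
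$$c_j\|p\|^2\le e^{O(k)}\|p\|_E^2\sum_{l\le j-\delta k}N_l\,c_j/c_l,$$
and $c_j/c_l\le C_\eta\eta^{\delta k}$ in this sum for every $\eta<1$. ∎

**Lemma 9.** *For both distances, $D^\gamma(L_\rho,C_\rho)=O(k\log k)=o(a_\gamma)$, uniformly over probability measures on $E$.*

*Proof.* Put $v=\bar K_\rho$, $G_s=(C_\rho+(\gamma+s)I)^{-1}$ and $b=\log(1+\langle G_0v,v\rangle)$. Then $b\le\log(1+\|v\|^2/\gamma)=O(k\log k)$. Since $L_\rho=C_\rho+v\otimes v$, the affine-invariant distance equals $b$. By the Sherman-Morrison formula,
$$\log(L_\rho+\gamma I)-\log(C_\rho+\gamma I)=\int_0^\infty\frac{G_sv\otimes G_sv}{1+\langle G_sv,v\rangle}\,ds .$$
The Hilbert-Schmidt norm of the integrand is $-\frac d{ds}\log(1+\langle G_sv,v\rangle)$, which integrates to $b$. ∎

It therefore suffices to consider the uncentered operators.

### 5.2 Proofs for the Log-Hilbert-Schmidt distance

**Proof of Proposition 2.** (i) The polynomial $\langle z,\zeta\rangle$ gives $u_E\le\log R$. Every competitor in (1) satisfies $1\le\|p\|_{\mathbb B}$, so (4) gives $u_E\ge-\max_{\mathbb B}V_E$.

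Let $U$ be unitary with $U\zeta'=\zeta$. If $p$ competes at $\zeta$, then $p\circ U$ competes at $\zeta'$, and (4) yields
$$u_E(\zeta')\le u_E(\zeta)+\max_{UE}V_E .$$
We can take $U\to I$ as $|\zeta-\zeta'|\to0$. Since $V_E$ is continuous and vanishes on $E$, continuity of $u_E$ follows. Translation invariance holds because translations preserve leading forms.

(ii) Let $v(\zeta)$ be the asserted formula. By continuity we may assume that all $|\zeta_l|^2$ are positive rationals. On a set of capacity $\kappa$, monic polynomials of degree $n$ have supremum norm at least $\kappa^n$, and the least such norm is $\kappa^ne^{o(n)}$ [18, Section 5.5]. If $\alpha=s(|\zeta_l|^2)_l$ is integral, then $|z^\alpha|$ is maximal on $\mathbb B$ at $\zeta$. The product of the extremal monic polynomials of degrees $\alpha_l$, divided by $|\zeta^\alpha|$, thus competes in (1). Letting $s\to\infty$ gives $u_E\le v$.

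Conversely, let $p$ compete in (1), with leading form $\sum b_\alpha z^\alpha$. Powers of $p$ compete with the same value, so we may let its degree $s$ tend to infinity. Some $\alpha$ satisfies $|b_\alpha\zeta^\alpha|\ge1/N_s$. By (2), $|b_\alpha|^2\le N_ss!/\alpha!$, so the multinomial probability $(s!/\alpha!)|\zeta^\alpha|^2$ is at least $N_s^{-3}$. This forces $\alpha_l/s\to|\zeta_l|^2$.

By the Hahn-Banach theorem, the $l$-th factor of $E$ carries a measure of total variation at most $\kappa_l^{-\alpha_l}$ that integrates $x^{\alpha_l}$ to one and all lower powers to zero. The product of these measures integrates $p$ to $b_\alpha$. Hence $\|p\|_E\ge N_s^{-1}\prod_l(\kappa_l/|\zeta_l|)^{\alpha_l}$, which gives $u_E\ge v$. ∎

For an admissible sequence, write $L=L_\rho$. Let $\nu_{j,\zeta}$ be the spectral measure of $\log(L/c_j)$ at $e_{j,\zeta}$, regarded as a probability measure on $[-\infty,\infty)$.

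**Lemma 10.** *There is $M$ such that $\nu_{j,\zeta}\{|x|>Mk\}\le e^{-k}$ for all large $k$, all $j\le2k$ and all $\zeta\in\mathbb S$.*

*Proof.* We have $\int e^x\,d\nu_{j,\zeta}=\|e_{j,\zeta}\|_\rho^2/c_j\le CR^{4k}$, which controls the upper tail.

For the lower tail, let $f=\mathbf 1\{L<c_je^{-Mk}\}e_{j,\zeta}$, and let $P$ be the Taylor polynomial of $f/\sqrt{c_j}$ of degree $3k$. Lemma 8(ii) gives $\|P\|_\rho\le e^{-Mk/2}+C\beta$. By (2), (4) and (5),
$$\nu_{j,\zeta}\{x<-Mk\}=\langle f,e_{j,\zeta}\rangle=P_j(\zeta)\le\|P\|_{\mathbb B}\le e^{O(k)}(e^{-Mk/2}+C\beta).$$
The implied constant does not depend on $M$, so a large $M$ suffices. ∎

**Proposition 11.** *Fix $\zeta\in\mathbb S$ and $\epsilon>0$, and put $u=u_E(\zeta)$. If $j\le k$ and $j/k$ stays bounded away from zero, then $\nu_{j,\zeta}\{|x-2ju|>2j\epsilon\}\to0$.*

*Proof.* **Upper tail.** We approximate $e_{j,\zeta}$ in $\mathcal F$ by a polynomial that is small on $E$. Use unitary coordinates $z=(z_1,z')$ with $z_1=\langle z,\zeta\rangle$. Take a near-minimizer in (1), raise it to a large power and multiply it by $z_1$. This gives a fixed $p\in\mathcal P_s$ whose leading form $h$ satisfies
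$$h(\zeta)=1,\qquad|h(z)|\le|z_1|\,|z|^{s-1},\qquad\|p\|_E\le e^{s(u+\epsilon/3)} .$$
Write $j=ns+r$ with $0\le r<s$, and let $F=z_1^rh^n$.

*Step 1: recovering $z_1^j$ from small rotations of $F$.* Decompose $F=\sum_{l\ge0}F^{(l)}$ according to the degree $l$ in $z'$. The terms are orthogonal in $\mathcal F$, and $F^{(0)}=z_1^j$. Let $t=(1+\frac1{2s})^{1/2}$. For $z\in\mathbb S$ and $y=|z'|^2$,
$$|h(z_1,tz')|^2\le(1-y)\Big(1+\frac y{2s}\Big)^{s-1}\le e^{-y/2}.$$
Under the uniform measure, $y$ has density $(d-1)y^{d-2}$ on $[0,1]$ if $d\ge2$, and $y=0$ if $d=1$. Hence the mean of $e^{-ny/2}$ is $O(n^{1-d})$. Since $N_j=O(j^{d-1})$,
$$c_j\sum_lt^{2l}\|F^{(l)}\|^2=c_j\|F(z_1,tz')\|^2\le C_0^2, \tag{6}$$
with $C_0$ depending only on $s$ and $d$.

Let $U_\theta z=(z_1,e^{\mathrm i\theta}z')$. Choose $\theta_0>0$ such that $V_E\le\epsilon/6$ on $U_\theta E$ for $|\theta|\le\theta_0$. The sequences $(t^{-l}e^{\mathrm il\theta})_{l\ge0}$ with $|\theta|\le\theta_0$ span a dense subspace of the null sequences. Indeed, an annihilating element of $\ell^1$ would define a power series vanishing on an arc inside the unit disc.

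Given $\eta>0$, there are therefore finitely many $b_a\in\mathbb C$ and $|\theta_a|\le\theta_0$, independent of $j$, with
$$\Big|\sum_ab_ae^{\mathrm il\theta_a}-\mathbf 1_{\{l=0\}}\Big|\le\eta\,t^l\qquad\text{for all }l\ge0 .$$
By (6),
$$\Big\|\sqrt{c_j}\sum_ab_a\,F\circ U_{\theta_a}-e_{j,\zeta}\Big\|\le C_0\eta. \tag{7}$$

*Step 2: making $F$ small on $E$.* Write $h=p+q$ with $\deg q<s$. For small $\alpha>0$, put
$$G=z_1^r\sum_{l\le\alpha n}\binom nlq^lp^{n-l}.$$
The polynomial $F-G$ has degree less than $j-\alpha n$, and $\|F-G\|_E\le e^{O(j)}$. So $\sqrt{c_j}\|F-G\|\to0$ by Lemma 8(iii).

Put $b=\|q\|_E/\|p\|_E$. For $0<x\le1$ we have $\sum_{l\le\alpha n}\binom nlb^l\le x^{-\alpha n}(1+bx)^n$. Choosing first $x$ and then $\alpha$ small makes this at most $e^{j\epsilon/6}$. Then $\|G\|_E\le Ce^{j(u+\epsilon/2)}$.

*Step 3.* Let $f=\sqrt{c_j}\sum_ab_a\,G\circ U_{\theta_a}$. By (7), Step 2 and (4),
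$$\|f-e_{j,\zeta}\|\le C_0\eta+o(1),\qquad\|f\|_\rho\le C_\eta\sqrt{c_j}\,e^{j(u+2\epsilon/3)}.$$
The second bound gives $\|\mathbf 1\{L>c_je^{2j(u+\epsilon)}\}f\|\le C_\eta e^{-j\epsilon/3}$. Thus $\limsup\nu_{j,\zeta}\{x>2j(u+\epsilon)\}\le C_0^2\eta^2$, and $\eta$ is arbitrary.

**Lower tail.** Now let $f=\mathbf 1\{L<c_je^{2j(u-\epsilon)}\}e_{j,\zeta}$. Suppose that $\|f\|^2\ge b$ along a subsequence, for some constant $b>0$. By (2), the form $h=f_j/\sqrt{c_j}$ satisfies
$$\|h\|_{\mathbb B}\le1,\qquad h(\zeta)=\|f\|^2\ge b .$$
We build from $h$ a competitor in (1) that is too small on $E$.

Choose $\theta\in(0,1)$ such that $\log|t|+V_E(x/t)\le\epsilon/8$ for $x\in E$ and complex $t$ with $|t-1|=\theta$. Then choose $\alpha\in(0,1)$ with $\alpha\log(1/\theta)\le\epsilon/4$. Put $r=\lfloor\alpha j\rfloor$, and let $P$ be the Taylor polynomial of $f/\sqrt{c_j}$ of degree $j+r$. Since $\|f\|_\rho\le\sqrt{c_j}e^{j(u-\epsilon)}$, Lemma 8(ii) and (5) give $\|P\|_E\le e^{j(u-\epsilon)+o(j)}$.

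The polynomial
$$Q(z)=\frac1{r!}\,\partial_t^r\big[t^{j+r}P(z/t)\big]_{t=1}=\sum_{l\le j}\binom{j+r-l}{r}P_l(z)$$
has degree $j$ and leading form $h$. Cauchy's estimate on $|t-1|=\theta$ and (4) give
$$\|Q\|_E\le\theta^{-r}e^{(j+r)\epsilon/8}\|P\|_E\le e^{j(u-\epsilon/2)+o(j)} .$$

Let $n=\lceil\sqrt j\rceil$. The leading form $h\langle\cdot,\zeta\rangle^n$ of $Q\langle\cdot,\zeta\rangle^n$ attains its maximum modulus on $\mathbb B$ at some $\zeta'\in\mathbb S$, and this maximum is at least $b$. Hence $|\langle\zeta',\zeta\rangle|^n\ge b$, so $\zeta'\to\zeta$ for a suitable choice of phases. By (1),
$$u_E(\zeta')\le\frac1{j+n}\log\frac{R^n\|Q\|_E}{b}\le u_E(\zeta)-\frac\epsilon2+o(1).$$
This contradicts the continuity of $u_E$. ∎

**Proof of Theorem 5.** Apply Proposition 11 with $\gamma=c_j$, for which $k_\gamma=j$ when $j$ is large. ∎

**Proof of Theorem 3.** Write $L_i=L_{\rho_i}$, $u_i=u_{E_i}$ and $X=\log(L_1+\gamma I)-\log(L_2+\gamma I)$. We evaluate (3).

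Since $\log^2(1+x)\le x$ for $x\ge0$,
$$\|Xe_{j,\zeta}\|^2\le\frac2\gamma\sum_{i=1}^2\|e_{j,\zeta}\|^2_{\rho_i}\le CR^{2j}\frac{c_j}{c_{k+1}}. \tag{8}$$
By Lemma 8(i), the terms with $j\ge(1+\delta)k$ contribute $o(1)$ to (3), for each fixed $\delta>0$.

Take $M$ as in Lemma 10 for both measures, with $M\ge2\max_i\|u_i\|_\infty$. The map $x\mapsto\log(\gamma+c_je^x)$ is 1-Lipschitz, and $\|\log(L_i+\gamma I)\|=O(k\log k)$. So, uniformly in $\zeta$, $j\le2k$ and $|y|\le Mk$,
$$\big\|[\log(L_i+\gamma I)-\log(\gamma+c_je^y)]e_{j,\zeta}\big\|^2\le\int_{|x|\le Mk}(x-y)^2\,d\nu^{i}_{j,\zeta}(x)+o(1), \tag{9}$$
where $\nu^i_{j,\zeta}$ corresponds to $L_i$. Taking $y=0$ gives $\|Xe_{j,\zeta}\|\le3Mk$ for $j\le2k$ and $k$ large.

Now let $j=\lfloor tk\rfloor$ with $0<t<1$, and take $y=2ju_i(\zeta)$. By Proposition 11, the right side of (9) is $o(k^2)$. Since $\gamma/c_j$ is negligible, $\log(\gamma+c_je^y)=\log c_j+y+o(1)$. Hence
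$$k^{-1}\|Xe_{\lfloor tk\rfloor,\zeta}\|\to2t\,|u_1(\zeta)-u_2(\zeta)| .$$
For $1<t<2$ the limit is zero, by (8). Dominated convergence on $(0,2)\times\mathbb S$ gives
$$\frac{\|X\|^2_{\rm HS}}{k^{d+2}}\to\int_0^1\frac{4t^{d+1}}{(d-1)!}\,dt\;\|u_1-u_2\|_{L^2(\mathbb S)}^2=\frac4{d!}\cdot\frac d{d+2}\,\|u_1-u_2\|^2_{L^2(\mathbb S)} .$$
Lemma 9 gives the centered version. ∎

### 5.3 Proofs for the affine-invariant Riemannian distance

**Lemma 12.** *Let $\rho_1,\rho_2$ be admissible. Fix $0<\delta<1$ and put $n=\lfloor(1-\delta)k\rfloor$. Suppose that $e^{-B}\le\|p\|_{\rho_2}^2/\|p\|^2_{\rho_1}\le e^B$ for nonzero $p\in\mathcal P_{3k}$, where $B\ge1$ may depend on $k$. Then*
$$\big|D^\gamma_{\rm aiHS}(L_1,L_2)^2-\Delta_n(\|\cdot\|^2_{\rho_1},\|\cdot\|^2_{\rho_2})^2\big|\le(C_d\,\delta+o(1))\,k^dB^2 .$$

*Proof.* Let $n'=\lceil(1+\delta)k\rceil$, and let $\Pi$ be the orthogonal projection of $\mathcal F$ onto $\mathcal P_{n'}$. Write $L_i=J_i^*J_i$, where $J_i:\mathcal F\to L^2(w^2\rho_i)$ is the restriction map. By Lemma 8(i),
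$$\|J_i(I-\Pi)\|_{\rm HS}^2=\int w^2\sum_{l>n'}c_l|x|^{2l}\,d\rho_i=o(\gamma). \tag{10}$$
Put $G=(\Pi L_i\Pi+\gamma I)^{-1/2}$, $Y=J_i\Pi G$ and $Z=J_i(I-\Pi)G$. Then $\|Y\|\le1$, $\|Z\|_{\rm HS}=o(1)$, and
$$G(L_i+\gamma I)G=I+Y^*Z+Z^*Y+Z^*Z .$$
So $D^\gamma_{\rm aiHS}(L_i,\Pi L_i\Pi)=o(1)$. With $Q_i(p)=\gamma\|p\|^2+\|p\|^2_{\rho_i}$, the triangle inequality gives
$$D^\gamma_{\rm aiHS}(L_1,L_2)=\Delta_{n'}(Q_1,Q_2)+o(1).$$

The relative eigenvalues of $Q_1,Q_2$ on $\mathcal P_{n'}$ lie in $[e^{-B},e^B]$. Thus
$$\Delta_{n'}(Q_1,Q_2)^2=\int_0^B2t\,\#\{l:|\log\lambda_l|>t\}\,dt,$$
and likewise on $\mathcal P_n$. By Cauchy interlacing, restriction to $\mathcal P_n$ changes the count by at most twice the codimension, which is $O(\delta k^d)$. The squared distance therefore changes by at most $C_d\delta k^dB^2$.

Finally, Lemma 8(iii) with $j=k$, together with (5), gives a negligible $\beta$ such that
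$$\gamma\|p\|^2\le\beta\|p\|^2_{\rho_i}\qquad\text{for }p\in\mathcal P_n. \tag{11}$$
Hence $\Delta_n(Q_i,\|\cdot\|^2_{\rho_i})=o(1)$. All distances involved are $O(Bk^{d/2})$, so the $o(1)$ errors contribute $o(k^dB^2)$ to their squares. ∎

**Proof of Theorem 1.** By (4) and (5), Lemma 12 applies with $B=O(k)$, uniformly in $\delta$. Given $\epsilon>0$, choose $\phi_i\in\mathscr H$ with $|\phi_i-V_{E_i}|\le\epsilon$. Uniformly in $p\in\mathcal P_n$,
$$\|p\|_{\rho_i}=e^{o(n)}\|p\|_{E_i},\qquad\|p\|_{E_i}=\sup_{\mathbb C^d}|p|e^{-nV_{E_i}},\qquad\sup_{\mathbb C^d}|p|e^{-n\phi_i}=e^{o(n)}\,\mathrm{Hilb}_n(\phi_i)(p)^{1/2}.$$
The first relation follows from (5) and the second from (4). The third follows from the sub-mean value inequality on balls of radius $1/n$ in finitely many charts of $\mathbb{CP}^d$. Consequently
$$\Delta_n\big(\|\cdot\|^2_{\rho_i},\mathrm{Hilb}_n(\phi_i)\big)\le(2\epsilon+o(1))\,n\sqrt{\dim\mathcal P_n}.$$
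Applying Theorem A and letting $\epsilon\to0$, we obtain
$$\frac{\Delta_n(\|\cdot\|^2_{\rho_1},\|\cdot\|^2_{\rho_2})}{2n\sqrt{\dim\mathcal P_n}}\to d_{\rm M}(V_{E_1},V_{E_2}).$$
The denominator is asymptotic to $(1-\delta)^{1+d/2}a_\gamma$. Lemma 12 with $\delta\to0$ gives the stated limit, and Lemma 9 gives the centered version.

By the Weierstrass approximation theorem, $E=\{x\in\mathbb R^d:V_E(x)=0\}$. Since $d_{\rm M}$ is a metric, the limit vanishes exactly when $E_1=E_2$. ∎

### 5.4 Proofs for measures with a common support

Put $B=1+\|g\|_E$, so that $e^{-B}L_1\le L_2\le e^BL_1$.

**Proof of Theorem 6(i).** We use Theorem B with $\nu=w^2\rho_1$ and a standard moment argument, as in [19]. Let $T_f=P_nM_f|_{\mathcal P_n}$. The relative eigenvalues of $\|\cdot\|^2_{\rho_2}$ with respect to $\|\cdot\|^2_{\rho_1}$ on $\mathcal P_n$ are the eigenvalues of $T_{e^g}$.

For a real polynomial $f$ and an integer $s\ge1$, the operators $T_f^s$ and $T_{f^s}$ have norm at most $\|f\|_E^s$. They agree on $\mathcal P_{n-s\deg f}$, which has codimension $O(n^{d-1})$. Hence
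$$\frac{\mathrm{tr}\,T_f^s}{\dim\mathcal P_n}\to\int f^s\,d\mu_E .$$
By uniform approximation this holds for every real $f\in C(E)$. Take $f=e^g$ and approximate $\log^2$ by polynomials on $[e^{-B},e^B]$. This gives $\Delta_n(\|\cdot\|^2_{\rho_1},\|\cdot\|^2_{\rho_2})^2/\dim\mathcal P_n\to\int g^2d\mu_E$. Now apply Lemma 12 with constant $B$ and let $\delta\to0$. ∎

The Gaussian kernel is translation invariant, so for part (ii) we may take $E=[-b,b]$.

**Lemma 13.** *In the setting of Theorem 6(ii), let $\tau=\exp(\frac12\int g\,d\mu_E)$. There is a bounded invertible operator $T$ on $\mathcal F$ such that $L_2=T^*L_1T$ and $T-\tau I$ is compact.*

*Proof.* Let $\pi_j$ be the monic Legendre polynomials on $E$. They satisfy $x\pi_j=\pi_{j+1}+r_j^2\pi_{j-1}$, where $r_j=\|\pi_j\|_{L^2(E)}/\|\pi_{j-1}\|_{L^2(E)}\le b$. By induction, the coefficient of $x^{j-2l}$ in $\pi_j$ and the coefficient of $\pi_{j-2l}$ in $x^j$ both have modulus at most $\binom jlb^{2l}$. For $j\ge2l$,
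$$\binom jl\sqrt{\frac{(j-2l)!}{j!}}=\frac1{l!}\prod_{a=1}^l\Big(\frac{j-l+a}{j-2l+a}\Big)^{1/2}\le\frac1{l!}\binom{2l}l^{1/2}\le\frac{2^l}{l!}.$$
Consider the change of basis between the orthonormal system $\sqrt{c_j}x^j$ and the system $\sqrt{c_j}\pi_j$. Its matrix and the inverse matrix have entries bounded by $(4b^2/\sigma^2)^l/l!$ on the $2l$-th superdiagonal, and vanish elsewhere. Both are therefore bounded, so $(\sqrt{c_j}\pi_j)_j$ is a Riesz basis of $\mathcal F$.

Let $\pi_j^i$ be the monic orthogonal polynomials of $w^2\rho_i$. This measure is comparable to Lebesgue measure on $E$. By the extremal property of monic orthogonal polynomials, the norms of $\pi_j$ and $\pi^i_j$ for either measure are all comparable, uniformly in $j$. It follows that the coefficient of $\pi_{j-l}$ in $\pi^i_j$, and that of $\pi^i_{j-l}$ in $\pi_j$, are $O(b^l)$ uniformly in $j$.

Define $S_i\pi_j=\pi^i_j$. In the Riesz basis, $S_i$ and $S_i^{-1}$ are triangular with unit diagonal. For $l\ge1$, their entries on the $l$-th superdiagonal are at most $Cb^l\sqrt{c_j/c_{j-l}}$. This tends to zero as $j\to\infty$ and is bounded by $C(\sqrt2\,b/\sigma)^l/\sqrt{l!}$, which is summable in $l$. Hence $S_i-I$ and $S_i^{-1}-I$ are compact.

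Let $\tau_j=\|\pi^2_j\|_{\rho_2}/\|\pi^1_j\|_{\rho_1}$. By Szegő's theorem [20, Theorem 12.7.1], for a continuous positive weight $W$ on $E$, the squared norm of the $j$-th monic orthogonal polynomial is asymptotic to $c\,(b/2)^{2j}\exp\int\log W\,d\mu_E$, with $c$ independent of $W$. Thus $\tau_j\to\tau$.

Put $\Lambda\pi_j=\tau_j\pi_j$ and $T=S_1\Lambda S_2^{-1}$. Then $T$ is invertible, $T-\tau I$ is compact, and $T\pi^2_j=\tau_j\pi^1_j$. So $\|Tp\|_{\rho_1}=\|p\|_{\rho_2}$ for all polynomials $p$, which gives $L_2=T^*L_1T$. ∎

**Proof of Theorem 6(ii).** Let $\lambda_0\ge\lambda_1\ge\dots>0$ be the eigenvalues of $L_1$, with orthonormal eigenbasis $(v_j)$. Let $\omega_j$ be the spectral measure of $L_2/\lambda_j$ at $v_j$.

Since $v_j\to0$ weakly, Lemma 13 gives $\tilde v_j:=\tau T^{-1}v_j=v_j+o(1)$ and
$$\lambda_j^{-1}L_2\tilde v_j=\tau T^*v_j=\tau^2\tilde v_j+o(1).$$
So $\omega_j$ converges weakly to the point mass at $\tau^2$. The inequalities $L_2\le e^BL_1$ and $(L_2+sI)^{-1}\le(e^{-B}L_1+sI)^{-1}$, with $s\downarrow0$, give $\int x^{\pm1}d\omega_j\le e^B$. By uniform integrability, $\int\log^2(x/\tau^2)\,d\omega_j\to0$.

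Let $X=\log(L_2+\gamma I)-\log(L_1+\gamma I)$. Since $y\mapsto\log(\gamma+\lambda_je^y)$ is 1-Lipschitz,
$$\|Xv_j\|=\Big|\log\frac{\gamma+\tau^2\lambda_j}{\gamma+\lambda_j}\Big|+o(1)\qquad\text{as }j\to\infty,\text{ uniformly in }\gamma. \tag{12}$$
We split $\|X\|^2_{\rm HS}=\sum_j\|Xv_j\|^2$ at the indices $n,n'$ of Lemma 12. Each term is at most $B^2$, by operator monotonicity of the logarithm.

- For $j\le n$, (11) and the min-max principle give $\lambda_j/\gamma\to\infty$ uniformly. By (12), these terms sum to $n\log^2(\tau^2)+o(k)$.
- The terms with $n<j\le n'$ sum to $O(\delta k)$.
- For $j>n'$, the argument for (8) gives $\|Xv_j\|^2\le C\lambda_j/\gamma$. By Ky Fan's principle and (10), $\sum_{j>n'}\lambda_j=o(\gamma)$.

Dividing by $k$ and letting $\delta\to0$ gives the limit $\log^2(\tau^2)=(\int g\,d\mu_E)^2$. ∎

### 5.5 Proofs for the estimation from finite samples

**Proof of Theorem 7.** It suffices to show that each sequence of empir measures $\hat\rho$ is almost surely admissible.

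The sets $\{x\in\mathbb R^d:|p(x)|^2\le t\}$, with $p\in\mathcal P_{3k}$ and $t\ge0$, are defined by the sign of a real polynomial of degree at most $6k$. They form a class of VC dimension at most $v=\dim\mathcal P_{6k}=o(m)$. By the Vapnik-Chervonenkis inequality [21, Chapters 12 and 13], for large $m$, the supremum of $|\hat\rho(F)-\rho(F)|$ over this class exceeds $\eta$ with probability at most $8(em/v)^ve^{-m\eta^2/32}$. This is summable in $m$, so the supremum tends to zero almost surely.

Given $\epsilon>0$, take $C,\delta$ from A4. For $p\in\mathcal P_{3k}$, let
$$F=\big\{|p|^2\le(2/\delta)\|p\|^2_{L^2(\hat\rho)}\big\}.$$
Markov's inequality gives $\hat\rho(F)\ge1-\delta/2$. Hence $\rho(F)\ge1-\delta$ for all such $p$ once $m$ is large, and A4 yields
$$\|p\|_E\le C\sqrt{2/\delta}\,e^{3\epsilon k}\|p\|_{L^2(\hat\rho)}.$$
Since $\min_Ew>0$ and $\epsilon$ is arbitrary, (5) follows. ∎

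**Verification of the standard example.** In both cases $E$ is a union of convex bodies $Q$ whose volumes are bounded below. For a Lipschitz domain this is the uniform cone condition. Convex bodies are regular and $V_E\le V_Q$, so the upper semicontinuous regularization of $V_E$ vanishes on $E$. This implies A2 [14, Chapter 5].

The Brudnyi-Ganzburg inequality [22] states that, for a real polynomial $p$ of degree at most $n$ and a measurable set $F$,
$$\|p\|_Q\le T_n\Big(\frac{1+s}{1-s}\Big)\sup_{F\cap Q}|p|,\qquad s=\Big(\frac{|Q\setminus F|}{|Q|}\Big)^{1/d}<1,$$
where $T_n$ is the Chebyshev polynomial. It extends to complex $p$ by considering $\mathrm{Re}(e^{\mathrm i\theta}p)$.

Lebesgue measure on $E$ is absolutely continuous with respect to $\rho$. So $s\to0$ uniformly in $Q$ as $\rho(F)\to1$. Since $T_n(x)\le(x+\sqrt{x^2-1})^n$ for $x\ge1$, this gives A4. Finally, A4 implies A3 on taking $F=\{|p|\le\delta^{-1/2}\|p\|_{L^2(\rho)}\}$. ∎
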